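# The Exact Price of Clean Clusters in Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In correlation clustering we partition a complete graph with edges labeled $+$ or $-$ so as to disagree with few labels. Bansal, Blum and Chawla gave the first constant-factor approximation by building *clean* clusters. A cluster $C$ is $\delta$-clean if each member has at most $\delta|C|$ negative edges inside $C$ and at most $\delta|C|$ positive edges leaving it. Their algorithm returns $1/4$-clean clusters and singletons, and their bound on its approximation factor is $17{,}433$.

We determine the best factor for algorithms whose non-singleton clusters are $\delta$-clean. For every fixed rational $\delta\in(0,1/2)$ it is
$$\rho(\delta)=1+\frac{2}{\delta}+\frac{2}{\delta^2}.$$
A deterministic polynomial-time algorithm attains this factor, and no algorithm with such outputs does better, whatever its running time. Unless P = NP, no polynomial-time algorithm with such outputs achieves a smaller constant even when compared only with the best $\delta$-clean clustering. In particular, for $1/4$-clean clusters the factor can be lowered to $41$ and no further.

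## 1 Introduction

Imagine merging database records on the advice of a classifier that calls each pair "same" or "different". A partition that contradicts the classifier rarely overall may still contain groups that are hard to justify. We might therefore ask that every member of a merged group agree with the classifier about most of that group, and that all other records be left alone. How many extra disagreements does this cost?

The question comes from the paper that introduced correlation clustering [3]. Call a clustering $\delta$-clean if each of its non-singleton clusters is $\delta$-clean. Lemma 2 of [3] shows that some $\delta$-clean clustering makes at most $9/\delta^2+1$ times the optimal number of mistakes. Algorithm Cautious of [3] imitates such a clustering for $\delta=1/44$. Its own clusters are $1/4$-clean, and its factor is at most $9(44^2+1)=17{,}433$ [3, Theorems 3 and 9].

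We find the limit of this approach. Fix a rational $\delta\in(0,1/2)$.

- **An algorithm.** In time $O(n^5)$ we find a $\delta$-clean clustering with at most $\rho(\delta)$ times the optimal number of mistakes (Theorem 4).
- **A matching example.** There are graphs on which every $\delta$-clean clustering loses a factor arbitrarily close to $\rho(\delta)$ (Theorem 6). The same construction shows that the factor of Cautious itself exceeds $460$ (Corollary 7).
- **Matching hardness.** It is NP-hard to approximate the cost of the *best $\delta$-clean clustering* within any constant smaller than $\rho(\delta)$ (Theorem 10).

All three statements also hold for the stricter definition used in [10], which bounds the two kinds of error together by $\delta|C|$.

The constant comes from a chain reaction. Take a positive clique on $k$ vertices, and give one vertex just over $\delta k$ positive edges to the outside. That vertex cannot belong to a clean subset of the clique. Once it is gone, every other vertex has one more outside neighbor and a slightly smaller allowance, so the second vertex is cheaper to expel. The $i$th vertex needs only about $\delta k-(1+\delta)i$ outside edges. A staircase of about $\delta^2k^2/(2(1+\delta))$ edges thus destroys the whole clique, and each edge can serve two cliques.

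The algorithm shows that nothing is worse than this staircase. Its analysis cannot simply clean up an approximate solution: correlation clustering is APX-hard [5], and that argument would multiply the two losses. Instead we show that an optimal cluster is either cheap enough to abandon, or so well defined that a rough estimate of it survives the cleaning.

**Relation to later work.** Without a cleanliness requirement, far smaller factors are known. They include $4$ [5], $2.5$ [1] and, through the cluster LP of [4], $1.387$ [9]. We do not improve these. Such algorithms do not promise clean clusters, and following one with the clean-up procedure of [3] multiplies its guarantee by $9/\delta^2+1$, which is $145$ at $\delta=1/4$.

Clean clusters remain a standard tool. Variants of them underlie constant-round and sublinear algorithms [7, 2] and the preclustering step of [6]. A loss quadratic in the inverse cleanliness parameter is familiar from this work, and [7] shows by example that it occurs for their particular algorithm. To our knowledge, neither the optimal factor nor the approximation threshold of the constrained problem was known. Per-vertex guarantees with absolute error bounds were studied by Puleo and Milenkovic [11].

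Two of our ingredients are borrowed. Repeated removal of bad vertices is from [3]. Collecting the vertices whose neighborhoods resemble that of a given vertex is the idea behind [7] and the Clean procedure in [4, 10].

## 2 Notation and Definitions

The input is a complete graph on a set $V$ of $n$ vertices, with $m^+$ positive edges. Let $N(v)$ consist of $v$ and its positive neighbors, and let $d(v)=|N(v)|$. A *mistake* of a clustering $\mathcal C$ is a negative edge inside a cluster or a positive edge between clusters. We write $m_{\mathcal C}$ for the number of mistakes and $m_{\rm OPT}$ for its minimum.

Throughout, $\delta\in(0,1/2)$ is a fixed rational, and
$$\lambda=\frac{2(1+\delta)}{\delta^2}>12,\qquad \rho(\delta)=1+\lambda .$$

**Definition 1.** A set $C$ is *$\delta$-clean* [3] if every $v\in C$ satisfies $|C\setminus N(v)|\le\delta|C|$ and $|N(v)\setminus C|\le\delta|C|$. It is *strongly $\delta$-clean* if every $v\in C$ satisfies $|N(v)\triangle C|\le\delta|C|$. A clustering has either property if all its non-singleton clusters do.

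Strongly $\delta$-clean sets are $\delta$-clean. They are called $\delta$-good in [10].

The *gain* $g(C)$ is the number of positive edges inside $C$ minus the number of negative ones. The *share* of $C$ is
$$e(C)=\tfrac12\sum_{v\in C}|N(v)\triangle C|.$$
It counts the negative edges inside $C$ and half the positive edges leaving $C$. Every clustering satisfies
$$m_{\mathcal C}=\sum_{C\in\mathcal C}e(C)=m^+-\sum_{C\in\mathcal C}g(C).\tag{1}$$

Since $\delta<1/2$, a member $v$ of a $\delta$-clean set $C$ satisfies
$$|N(v)\cap C|>|C|/2>|N(v)\setminus C|.\tag{2}$$
So $v$ has at least as many positive as negative edges inside $C$. In particular $g(C)\ge0$.

## 3 An Optimal Algorithm for Clean Clustering

The plan is as follows. We single out the sets that we cannot afford to break into singletons. Lemma 1 shows that cleaning a rough estimate of such a set preserves enough gain. Lemma 2 finds a suitable estimate in a short list of candidates. Lemma 3 shows that no candidate can spoil two of these sets, so a greedy choice suffices.

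**Definition 2.** The *surplus* of a set $K$ is $\Phi(K)=g(K)-\lambda e(K)$, and $K$ is *valuable* if $\Phi(K)>0$. The *core* of $K$ is $\{v\in K:|N(v)\triangle K|\le\delta|K|\}$.

A set of size $k\geq 1$ has gain less than $k^2/2$. Hence a valuable set of size $k$ satisfies
$$2e(K)<k^2/\lambda<k^2/12.\tag{3}$$

> **Procedure Peel$(X)$.** Set $S=X$. While some $v\in S$ has $|N(v)\triangle S|>\delta|S|$, remove one such $v$ from $S$. Return $S$.

The result is strongly $\delta$-clean, possibly empty. Neighborhoods always refer to the original graph.

**Lemma 1.** *Let $K$ be a valuable set of size $k$. Suppose $X$ contains the core of $K$, and every vertex of $X\setminus K$ has at least $k/3$ positive neighbors in $K$. Then $Y=\mathrm{Peel}(X)$ satisfies $g(Y)\ge\Phi(K)$.*

*Proof.* Put $e=e(K)$ and $Z=X\setminus K$. List $K\setminus Y$ as $v_0,\dots,v_{t-1}$, with the vertices of $K\setminus X$ first and the others in order of removal. Let
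$$f(x)=\delta k-(1+\delta)x,\qquad \tau=\frac{\delta k}{1+\delta}<\frac k3 .$$
The function $f$ decreases, $f(\tau)=0$, and $\int_0^\tau f=k^2/\lambda$.

We claim that every $i<t$ satisfies
$$|N(v_i)\triangle K|+|Z\setminus N(v_i)|>f(i).\tag{4}$$
If $v_i\notin X$, then $v_i$ is outside the core and the first term exceeds $\delta k$. Otherwise let $S$ be the set from which $v_i$ was removed. Then $|K\setminus S|=i$ and $S\setminus K\subseteq Z$, so
$$\delta(k-i)\le\delta|S|<|N(v_i)\triangle S|\le|N(v_i)\triangle K|+i+|Z\setminus N(v_i)|.$$
This proves (4).

Let $F$ consist of the first $\min(t,\lceil\tau\rceil)$ listed vertices. Every $z\in Z$ has at least $\lceil k/3\rceil\ge|F|$ neighbors in $K$. Therefore $|F\setminus N(z)|\le|N(z)\cap(K\setminus F)|$. Summing over $z$ gives
$$\sum_{v\in F}|Z\setminus N(v)|\le\sum_{v\in K\setminus F}|N(v)\cap Z|\le\sum_{v\in K\setminus F}|N(v)\triangle K|.$$
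Adding up (4) over $F$, we obtain
$$2e\ge\sum_{i<|F|}f(i)\ge\int_0^{\min(t,\tau)}f(x)\,dx.$$
If $t\ge\tau$, this contradicts (3). So $t<\tau$, and
$$2e\ge\delta kt-(1+\delta)t^2/2\ge\delta kt/2.$$
Deleting $t$ vertices from $K$ lowers its gain by at most $kt$. Hence
$$g(Y\cap K)\ge g(K)-4e/\delta.$$

It remains to account for $Z'=Y\setminus K$. For $z\in Z'$, let $\sigma(z)$ be its number of positive edges inside $Y$ minus its number of negative ones. By (2), $\sigma(z)\ge0$. Thus
$$g(Y)-g(Y\cap K)=\sum_{z\in Z'}\sigma(z)-g(Z')\ge-|Z|^2/2.$$
At most $2e$ positive edges leave $K$, so $|Z|\le6e/k$, which is less than $k/4$ by (3). Consequently $|Z|^2/2\le e$, and
$$g(Y)\ge g(K)-(4/\delta+1)e\ge g(K)-\lambda e.$$
The last step uses $2/\delta^2\ge4/\delta$ and $2/\delta\ge1$. ∎

**Definition 3.** A vertex $w$ is a *center* if $N(w)$ contains at most $d(w)^2/9$ negative edges. A *candidate* is a set
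$$X(w,r)=\{u\in V:|N(u)\triangle N(w)|\le r\},$$
where $w$ is a center and $r$ is an integer with $0\le r\le7d(w)/11$.

**Lemma 2.** *For every valuable set $K$, some candidate $X$ satisfies the hypotheses of Lemma 1.*

*Proof.* Let $k=|K|$. By (3), some $w\in K$ has $|N(w)\triangle K|\le k/12$. Put $a=|K\setminus N(w)|$, $b=|N(w)\setminus K|$ and $d=d(w)$. Then
$$d=k-a+b\ge 11k/12+2b.$$
With $x=b/d$, this gives $k\le\frac{12}{11}(1-2x)d$. Since $b\le k/12$, it also gives $x\le1/13$.

The set $K$ contains at most $e(K)<k^2/24$ negative edges. At most $bd-b^2/2$ edges inside $N(w)$ have an endpoint outside $K$. So the number of negative edges in $N(w)$ is at most
$$\Big(\tfrac{6}{121}(1-2x)^2+x-\tfrac{x^2}{2}\Big)d^2.$$
The coefficient increases on $[0,1/13]$ and equals $37/338<1/9$ at the right end. Hence $w$ is a center.

Take $r=\lfloor7k/12\rfloor$, which is at most $7d/11$. A core vertex $v$ has
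$$|N(v)\triangle N(w)|\le\delta k+k/12\le7k/12,$$
so it lies in $X(w,r)$. Every $u\in X(w,r)$ has $|N(u)\triangle K|\le7k/12+k/12=2k/3$, so $|N(u)\cap K|\ge k/3$. ∎

**Lemma 3.** *No candidate meets the cores of two disjoint valuable sets.*

*Proof.* Suppose $X(w,r)$ contains a core vertex of a valuable set $K$. Put $d=d(w)$, $k=|K|$ and $q=|N(w)\cap K|$. It suffices to show $q>d/2$, since two disjoint sets cannot both have this property.

The triangle inequality through the core vertex gives
$$d+k-2q=|N(w)\triangle K|\le7d/11+k/2.$$
Hence $k\le4q-8d/11$. As $q\le k$, we also get $q\ge8d/33$.

By (3), fewer than $k^2/12$ positive edges leave $K$. With $y=q/d$, the number of negative edges between $N(w)\cap K$ and $N(w)\setminus K$ is therefore at least
$$q(d-q)-\frac{k^2}{12}\ \ge\ \Big(y(1-y)-\tfrac1{12}\big(4y-\tfrac8{11}\big)^2\Big)d^2.$$
The coefficient is concave in $y$. It equals $584/3267$ at $y=8/33$ and $167/1452$ at $y=1/2$, and both values exceed $1/9$. Since $w$ is a center, $y$ cannot lie in $[8/33,1/2]$. So $y>1/2$. ∎

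> **Algorithm Greedy-Peel.**
>
> 1. Compute all candidates, and set $U=V$.
> 2. Compute $\mathrm{Peel}(X\cap U)$ for every candidate $X$.
> 3. If all these sets are empty, output the vertices of $U$ as singletons and stop.
> 4. Otherwise output a nonempty one of largest gain, delete it from $U$, and return to step 2.

**Theorem 4.** *For every rational $\delta\in(0,1/2)$, Greedy-Peel runs in time $O(n^5)$ and returns a strongly $\delta$-clean clustering with at most $\rho(\delta)\,m_{\rm OPT}$ mistakes.*

*Proof.* There are $O(n^2)$ candidates and at most $n+1$ rounds. Peel takes time $O(n^2)$ if we maintain the numbers $|N(v)\triangle S|$. The output is strongly $\delta$-clean by construction.

Fix an optimal clustering OPT, and let $K$ be one of its valuable clusters. Let $X$ be the candidate given by Lemma 2. As long as $U$ contains the core of $K$, the set $X\cap U$ satisfies the hypotheses of Lemma 1. In every such round, step 2 produces a set of gain at least $\Phi(K)>0$, so the algorithm does not stop.

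There is therefore a first round in which the chosen set meets the core of $K$, and that set has gain at least $\Phi(K)$. Assign it to $K$. Each chosen set lies inside a candidate, so by Lemma 3 it is assigned to at most one cluster. Unassigned sets have nonnegative gain, and clusters that are not valuable have $\Phi(K)\le0$.

The total gain of the output is thus at least $\sum_{K\in\rm OPT}\Phi(K)$. By (1), its number of mistakes is at most
$$m^+-\sum_{K\in\rm OPT}g(K)+\lambda\sum_{K\in\rm OPT}e(K)=(1+\lambda)\,m_{\rm OPT}.\qquad∎$$

## 4 A Matching Lower Bound

We now build the staircase from the introduction. We first need a way to supply outside edges without creating new clean sets.

**Definition 4.** A *block* $B$ is a labeled complete graph in which each vertex $v$ has a number $b(v)\ge0$ of *ports*. Let $L=\sum_v b(v)$. The graph $G(B)$ consists of $L+1$ copies of $B$. In each copy, match the $L$ ports with the $L$ other copies. For every two copies, put one positive edge between the owners of the corresponding ports. All other edges between copies are negative.

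Each copy of $v$ then has exactly $b(v)$ positive edges leaving its copy of $B$.

**Lemma 5.** *Let $B$ have $k\ge160/(1-2\delta)$ vertices. Suppose that for every $v$, the number of ports of $v$ plus the number of its negative edges in $B$ is at most $3k/5$. Then every nonempty $\delta$-clean set in $G(B)$ lies in one copy of $B$ and has more than $k/5$ vertices.*

*Proof.* Let $C$ be such a set. Take $v\in C$, lying in a copy $B'$, and put $p=|N(v)\cap B'|$. The hypothesis gives $p-b(v)\ge2k/5$ and $d(v)=p+b(v)\le8k/5$. By (2), more than half of $N(v)$ lies in $C$, so
$$|C\cap B'|>\frac{p+b(v)}2-b(v)\ge\frac k5.$$
Also by (2), $|C|<2d(v)\le16k/5$. Hence $C$ meets fewer than $16$ copies.

Suppose it meets at least two, and take $v\in C$ in the copy with the smallest nonempty intersection. Since $v$ has at most one neighbor in each other copy,
$$|N(v)\cap C|\le|C|/2+16<(1-\delta)|C|.$$
The last inequality holds because $(1/2-\delta)|C|>(1/2-\delta)k/5\ge16$. This contradicts cleanliness. ∎

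**Theorem 6.** *For every rational $\delta\in(0,1/2)$ and every $\varepsilon>0$, there is a graph on which every $\delta$-clean clustering makes more than $(\rho(\delta)-\varepsilon)\,m_{\rm OPT}$ mistakes.*

*Proof.* Let $B$ be a positive clique on $v_0,\dots,v_{k-1}$, with
$$b(v_i)=\max\{0,\ \lfloor\delta k-(1+\delta)i\rfloor+1\}.$$
Then $L=k^2/\lambda+O(k)$, and Lemma 5 applies for large $k$.

Suppose $C$ is a nonempty $\delta$-clean set in $G(B)$. It lies in one copy. Let $v_i$ be its vertex of smallest index. Then $|C|\le k-i$, while
$$|N(v_i)\setminus C|\ge i+b(v_i)>\delta(k-i).$$
This is a contradiction. So the only $\delta$-clean clustering consists of singletons, and it makes $\binom k2+L/2$ mistakes per copy.

Using the copies as clusters makes $L/2$ mistakes per copy. The ratio of the two costs is $1+k(k-1)/L$, which tends to $1+\lambda$. ∎

**Corollary 7.** *The approximation factor of Algorithm Cautious, with the parameters of [3], is at least $\rho(3/44)=4145/9>460$.*

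*Proof.* Use the graphs of Theorem 6 with parameter $3/44$. The vertex removal step of Cautious ends with a $3/44$-clean set, which here must be empty. No vertex is good with respect to the empty set, so the addition step adds nothing. Cautious therefore returns only singletons. ∎

## 5 Hardness of Approximating the Best Clean Clustering

In the graphs of Theorem 6, the best clean clustering is poor but easy to find. One might still hope for a better factor when the benchmark is itself required to be clean. To rule this out, we build a staircase whose collapse can be stopped only by solving an instance of CLIQUE, which is NP-complete [8].

Let $\Gamma$ be a graph on a set $Z$ of $h$ vertices, and let $1\le s\le h$ be the clique size sought. Let $A\ge30$ be a sufficiently large constant, depending on $\delta$ and on the $\varepsilon$ of Theorem 10. Choose the least integer $k\ge Ah$ for which
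$$D=\delta(k-h+s)$$
is an integer. Then $k=O(h)$, $\ \delta k-h\le D\le\delta k$, and $D\ge4h$.

We define two blocks: $B_1$ for clean clusterings and $B_2$ for strongly clean ones. Both have vertex set $Z\cup W$, where
$$W=T_1\cup T_2\cup R,\qquad|T_1|=|T_2|=2h,\qquad R=\{v_0,\dots,v_{k-5h-1}\}.$$
In both, an edge inside $Z$ is positive exactly when it belongs to $\Gamma$, and
$$b(v_i)=\max\{0,\ \lceil D-h-(1+\delta)i\rceil\}.$$
The remaining data are below. Edges not mentioned are positive.

| | Block $B_1$ | Block $B_2$ |
|---|---|---|
| Each vertex of $Z$ is negative to | $T_1$, $T_2$ and the last $D-4h$ vertices of $R$ | $T_1$ |
| Each vertex of $T_2$ is also negative to | the last $D-s$ vertices of $R$ | none |
| Ports of a vertex of $T_1$ | $D$ | $D-s$ |
| Ports of a vertex of $T_2$ | $0$ | $D-h+s$ |
| Ports of $z\in Z$ | $0$ | $D-2h-\deg_\Gamma(z)+s-1$ |

In either block, the ports and negative edges of a vertex number at most $D+2h\le3k/5$ in total. So Lemma 5 applies.

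**Lemma 8.** *In $G(B_1)$ and in $G(B_2)$, every nonempty $\delta$-clean set $C$ lies in one copy and meets both $T_1$ and $T_2$.*

*Proof.* By Lemma 5, $C$ lies in one copy and $|C|>k/5>5h$. Hence $C$ meets $R$. Let $v_i$ be its first vertex in $R$, so that $|C|\le k-i$.

The vertices $v_0,\dots,v_{i-1}$ are neighbors of $v_i$ outside $C$. Thus $i\le\delta(k-i)$, which gives $i<k/3$. Since $|R|-D\ge k/2-5h\ge k/3$, the vertex $v_i$ has no negative edge in its copy.

If $C$ were disjoint from $T_1$ or from $T_2$, we would have $|C|\le k-i-2h$ and
$$|N(v_i)\setminus C|\ge b(v_i)+i+2h\ge D+h-\delta i\ge\delta(k-i)>\delta|C|,$$
a contradiction. ∎

**Lemma 9.** *If $S$ is an $s$-clique of $\Gamma$, then each copy of $W\cup S$ is $\delta$-clean in $G(B_1)$ and strongly $\delta$-clean in $G(B_2)$. If $\Gamma$ has no $s$-clique, then $G(B_1)$ has no nonempty $\delta$-clean set and $G(B_2)$ has no nonempty strongly $\delta$-clean set.*

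*Proof.* Let $S$ be an $s$-clique and $C=W\cup S$, so that $\delta|C|=D$. The pairs $(|C\setminus N(v)|,\ |N(v)\setminus C|)$ are as follows.

| $v$ lies in | $G(B_1)$ | $G(B_2)$ |
|---|---|---|
| $S$ | $(D,\ \le h)$ | $(2h,\ D-2h)$ |
| $T_1$ | $(s,\ D)$ | $(s,\ D-s)$ |
| $T_2$ | $(D,\ 0)$ | $(0,\ D)$ |
| $R$ | $(\le3h,\ \le D)$ | $(0,\ \le D)$ |

This proves the first statement.

For the second, let $C$ be a nonempty set that is $\delta$-clean in $G(B_1)$ or strongly $\delta$-clean in $G(B_2)$. By Lemma 8, it lies in one copy and meets $T_1$ and $T_2$. Put $\mu=|W\setminus C|$ and $j=|Z\cap C|-s$. Then
$$\delta|C|=D+\delta(j-\mu).$$
We show that $Z\cap C$ is an $s$-clique.

*Block $B_1$.* A vertex of $T_1\cap C$ has $D+\mu$ neighbors outside $C$, so $(1+\delta)\mu\le\delta j$. A vertex of $T_2\cap C$ has at least $D+j-\mu$ negative edges inside $C$, so $j\le\mu$. Together these force $\mu=j=0$.

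Every $z\in Z\cap C$ now has $D=\delta|C|$ negative edges to $W\subseteq C$. It therefore has none to $Z\cap C$.

*Block $B_2$.* A vertex $v\in T_2\cap C$ has $|N(v)\triangle C|=D-(j-\mu)$, so $j\ge\mu\ge0$. A vertex $v\in T_1\cap C$ has $|N(v)\triangle C|=D+j+\mu$, so $(1-\delta)j+(1+\delta)\mu\le0$. Again $\mu=j=0$.

If $z\in Z\cap C$ has $x$ neighbors in $\Gamma$ that lie in $C$, then
$$|N(z)\triangle C|=2h+(s-1-x)+(\deg_\Gamma(z)-x)+b(z)=D+2(s-1-x).$$
This is at most $D$, so $x=s-1$. ∎

**Theorem 10.** *Fix a rational $\delta\in(0,1/2)$ and $0<\varepsilon<1$. It is NP-hard to approximate the minimum number of mistakes of a $\delta$-clean clustering within a factor $\rho(\delta)-\varepsilon$. The same holds for strongly $\delta$-clean clusterings. For both problems, the factor $\rho(\delta)$ is achievable in polynomial time.*

*Proof.* Use $G(B_1)$ for the first problem and $G(B_2)$ for the second. Each port number $b(v_i)$ differs from that in Theorem 6 by $O(h)$, and the other $5h$ vertices have at most $k$ ports each. Hence $L=k^2/\lambda+O(hk)$, with an absolute implied constant. The graph can be built in polynomial time.

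If $\Gamma$ has an $s$-clique $S$, take the copies of $W\cup S$ as clusters and leave the other vertices alone. Lemma 9 shows that this clustering is feasible. Every mistake inside a copy touches $Z\cup T_1\cup T_2$, so the cost per copy is at most $L/2+5hk$.

If $\Gamma$ has no $s$-clique, the only feasible clustering consists of singletons. It cuts every edge of the positive clique $R$, so the cost per copy is at least $L/2+\binom{k-5h}{2}$.

Since $h/k\le1/A$, the ratio of these two bounds is
$$\frac{1/(2\lambda)+1/2+O(1/A)}{1/(2\lambda)+O(1/A)}.$$
For large enough $A$ this exceeds $1+\lambda-\varepsilon$. An approximation within that factor would therefore decide CLIQUE.

Finally, the output of Greedy-Peel is feasible for both problems, and both optima are at least $m_{\rm OPT}$. The last claim follows from Theorem 4. ∎

## 6 Open Problems and Concluding Remarks

For rational $\delta<1/2$, the number $\rho(\delta)$ is both the worst-case cost of requiring clean clusters and, unless P = NP, the approximation threshold of the constrained problem. It always exceeds $13$. So an algorithm that outputs only such clusters and singletons cannot approach the factors known for unconstrained correlation clustering. Our lower bounds do not apply to algorithms that use clean sets as an intermediate step and then enlarge them.

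The reduction in Section 5 uses the exact value of $\delta$. Suppose an algorithm may output $\delta'$-clean clusters, for a fixed $\delta'\in(\delta,1/2)$, while competing with the best $\delta$-clean clustering. Theorem 4 gives the factor $\rho(\delta')$, but Theorem 10 gives no lower bound. What is the right factor?

For $\delta\ge1/2$, a union of two unrelated cliques can be clean, and Lemma 5 fails. We have not determined the price in that range.

Greedy-Peel is sequential and slow. It would be useful to know whether $\rho(\delta)$ can be attained in the parallel and sublinear models of [7, 2], where clean clusters are most used.
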